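# A CORRECTED MAXIMUM PRINCIPLE FOR BILEVEL OPTIMAL CONTROL WITH NON-CONVEX QUASI-VARIATIONAL INEQUALITIES: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Idrissi, Lafhim, Kalmoun and Ouakrim stated Pontryagin conditions for a state-constrained control problem whose follower solves a non-convex quasi-variational inequality. Their assumptions include partial calmness, inner semicontinuity and a Mangasarian–Fromovitz condition. We show that the theorem is false as printed: its multiplier equation lacks a term, and its nontriviality condition needs a second constraint qualification. We prove the corrected theorem by a single convex separation, without nonsmooth analysis and without quoting any maximum principle. If the second qualification is omitted, the conditions hold in Fritz John form. Degeneracy at the initial time is excluded when there is an inward pointing control with integrable Lipschitz rank, even if the velocity sets are not convex.

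**Keywords.** Bilevel optimal control, quasi-variational inequalities, maximum principle, partial calmness, convex separation.

**Mathematics Subject Classification.** 49K15, 90C26, 90C31, 90C33.

## 1. INTRODUCTION

Necessary conditions for bilevel problems are commonly derived by writing the lower level as a value function constraint and moving that constraint into the objective. Ye and Zhu [16] introduced partial calmness to justify this step. Benita, Dempe and Mehlitz [2] treated control problems with pure state constraints and a finite-dimensional lower level. Value function methods for non-convex quasi-variational inequalities appear in [7] and, with an algorithmic aim, in [5].

El Idrissi, Lafhim, Kalmoun and Ouakrim [8] combined these settings. With the initial time shifted to $0$ and $x_e:=x(T)$, their problem is

$$
\left\{\begin{array}{ll}
\min\limits_{x,u,y}\ f(x_e,y)\\
\dot x(t)=\phi(t,x(t),u(t)),\quad u(t)\in\mathcal U & \text{a.e. } t\in[0,T],\\
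x(0)=x_b,\quad g(t,x(t))\le 0 & \forall t\in[0,T],\\
y\in S(x_e).
\end{array}\right.\tag{GBOCP}
$$

Here $x\in W^{1,1}([0,T],\mathbb R^n)$, the control $u$ is measurable, and $\mathcal U\subset\mathbb R^m$ is a nonempty Borel set. The set $S(x_e)$ consists of all $y\in K(x_e,y)$ such that

$$
F(x_e,y)^\top(y-z)\le0\quad\text{for all } z\in K(x_e,y):=\{z\in\mathbb R^d: G(x_e,y,z)\le 0\}.
$$

The functions $f$, $g$, $F$ and $G=(G_1,\dots,G_r)$ are continuously differentiable.

The main result of [8], Theorem 5.2, is a maximum principle for (GBOCP), and we know of no other proof of it. The argument in [8] rests on the nonsmooth maximum principle [15], its nondegenerate refinement [12], a subdifferential estimate for marginal functions [13] and a formula for a limiting normal cone.

The printed statement cannot be proved, since Example 5.3 below refutes it. A chain rule term must be restored, and the Mangasarian–Fromovitz condition that is actually used for the normal cone must be assumed. With these two corrections and the readings explained in Remark 5.2, we obtain all its conclusions. Two of its hypotheses turn out to be unnecessary.

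The simplification comes from two observations. First, the penalty term needs only an upper bound along one direction at a time, and this follows by shifting a lower-level minimizer. Second, if the shift is treated as an additional unknown, everything reduces to one inconsistent system of strict affine inequalities. Separating that system produces the multipliers of both levels together. No equality constraint remains, so no fixed point theorem or variational principle is needed. The outside tools are Carathéodory's existence theorem, Gronwall's inequality, and the Hahn–Banach and Riesz theorems.

The individual devices are classical. Passing from an inconsistent linearized system to multipliers is the method of Dubovitskii and Milyutin [6]. Shifting a minimizer is the idea behind the directional estimates of Gauvin and Dubeau [10]; see [1] for directional methods in bilevel programming. Lemma 2.2 is a time-weighted form of the diffuse variations in [11] and [4]. Correcting trajectories by an inward control to obtain nondegeneracy or normality goes back to works such as [14, 3, 9]. Our contribution is their combination and the correction of the statement.

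Section 2 contains two basic lemmas. Section 3 gives the hypotheses on the follower and the bound on the penalty term. Section 4 linearizes the penalized problem. Section 5 proves the theorem and presents the counterexamples, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1. Basic tools

We write $|\cdot|$ for the maximum norm and the induced matrix norm, $t\wedge\alpha$ for $\min\{t,\alpha\}$, and $C$ for a positive constant that may change from line to line. The following is Gordan's alternative on a compact index set.

**Lemma 2.1.** *Let $Q$ be a compact metric space, $\Omega$ a nonempty convex set and $L:\Omega\to\mathcal C(Q)$ an affine map. If no $L\omega$ is negative at every point of $Q$, there is a probability measure $\pi$ on $Q$ with $\int_Q L\omega\,d\pi\ge0$ for all $\omega\in\Omega$.*

*Proof.* The convex set $L(\Omega)$ misses the open convex cone of negative functions. Hence some nonzero continuous functional $\pi$ satisfies $\pi(\varphi)\le\pi(L\omega)$ for all $\varphi<0$ and all $\omega$. Scaling $\varphi$ gives $\pi(\varphi)\le0\le\pi(L\omega)$. By the Riesz theorem, $\pi$ is a positive measure, which we normalize. $\square$

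### 2.2. Variations of the trajectory

Fix a feasible process $(\bar x,\bar u,\bar y)$. A *control* is a measurable function with values in $\mathcal U$ almost everywhere. We assume the following.

**(H1)** The function $\phi$ is continuous. There are $\varepsilon>0$ and a measurable $\gamma\ge0$, with $\gamma(\cdot,\bar u(\cdot))$ integrable, such that for almost every $t$:

- for each $u\in\mathcal U$, the map $\phi(t,\cdot,u)$ is $\gamma(t,u)$-Lipschitz on the open $\varepsilon$-ball around $\bar x(t)$;
- the map $\phi(t,\cdot,\bar u(t))$ is differentiable at $\bar x(t)$.

This is $(\mathcal A_1)$ of [8], together with the differentiability that its adjoint equation presupposes. Put

$$
A(t)=\nabla_x\phi(t,\bar x(t),\bar u(t)),\qquad \Delta_v(t)=\phi(t,\bar x(t),v(t))-\phi(t,\bar x(t),\bar u(t)).
$$

Call a control $v$ *tame* if $\gamma(\cdot,v(\cdot))$ is integrable and $\int_0^t|\Delta_v|\le Ct$ on $[0,T]$. Let $\mathcal H$ be the convex cone generated by the functions $\Delta_v$ with $v$ tame. For $h\in\mathcal H$, let $\delta_h$ solve

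$$
\dot\delta_h=A\delta_h+h,\qquad \delta_h(0)=0.
$$

Since $|A|\le\gamma(\cdot,\bar u)$, Gronwall's inequality gives $|\delta_h(t)|\le Ct$.

**Lemma 2.2.** *Assume (H1) and let $h\in\mathcal H$. For small $s>0$ there are controls $u_s$ whose trajectories $x_s$, starting from $x_b$, converge to $\bar x$ in $W^{1,1}$ as $s\downarrow0$ and satisfy*

$$
x_s(t)=\bar x(t)+s\delta_h(t)+t\,o(s)\quad\text{uniformly in } t\in[0,T].
$$

*Proof.* Write $h=\sum_j c_j\Delta_{v_j}$, a finite sum with $c_j\ge0$ and $v_j$ tame. Put $\Gamma=\gamma(\cdot,\bar u)+\sum_j\gamma(\cdot,v_j)$, and let $s\sum_jc_j\le1$.

Cut each interval $J_l=\,]2^{-l}T,2^{1-l}T]$, $l\ge1$, into $N_l$ equal cells. In every cell, mark consecutive pieces of relative lengths $sc_1,sc_2,\dots$. Set $u_s=v_j$ on the $j$-th piece and $u_s=\bar u$ elsewhere. The union $E_s$ of the pieces has measure $O(s)$.

As $N_l\to\infty$, the integrals of $\Delta_{u_s}-sh$ over subintervals of $J_l$ tend to zero uniformly. This is clear when the $\Delta_{v_j}$ are continuous, and it follows in general by density in $L^1$. Choose $N_l$ so that these integrals have norm at most $s^22^{-l-1}T$. Summation gives

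$$
\Big|\int_0^t(\Delta_{u_s}-sh)\Big|\le s^2t\qquad(0\le t\le T).\tag{1}
$$

The difference $e_s=x_s-\bar x$ solves

$$
\dot e_s=\Delta_{u_s}+\big[\phi(t,\bar x+e_s,u_s)-\phi(t,\bar x,u_s)\big],\qquad e_s(0)=0.
$$

While $|e_s|<\varepsilon$, the bracket has norm at most $\Gamma|e_s|$. By (1) and Gronwall's inequality, $|e_s(t)|\le Cst$. Thus $x_s$ exists on $[0,T]$ for small $s$, and

$$
\|\dot e_s\|_{L^1}\le\sum_j\int_{E_s}|\Delta_{v_j}|+O(s)\to0.
$$

Write the bracket as $Ae_s+r_s$. Then $|r_s(t)|/(st)\le C\Gamma(t)$. By differentiability, the restriction of this quotient to the complement of $E_s$, extended by zero, tends to zero almost everywhere. Since also $\int_{E_s}\Gamma\to0$, dominated convergence gives

$$
\rho_s:=\int_0^T\frac{|r_s(t)|}{st}\,dt\to0 .
$$

Using (1) again,

$$
|e_s(t)-s\delta_h(t)|\le\int_0^t\Gamma\,|e_s-s\delta_h|+(\rho_s+s)st,
$$

and Gronwall's inequality finishes the proof. $\square$

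## 3. SINGLE-LEVEL REFORMULATION OF (GBOCP)

For $a=(x_e,y)$, define

$$
V(a)=\inf_{z\in K(a)}F(a)^\top z,\qquad \Lambda(a)=\operatorname*{arg\,min}_{z\in K(a)}F(a)^\top z,\qquad \Psi(a)=F(a)^\top y-V(a).
$$

If $y\in K(a)$, then $\Psi(a)\ge0$, with equality exactly when $y\in S(x_e)$. The follower's constraint is therefore equivalent to

$$
\tilde G(a):=G(x_e,y,y)\le0,\qquad\Psi(a)\le0.
$$

Let $\Theta_L$ be the set of pairs $(x,u)$ satisfying all constraints of (GBOCP) other than $y\in S(x_e)$. A *$\mathcal W$-local solution* is a feasible process that is optimal among the feasible processes with $(x,y)$ close to it in $W^{1,1}\times\mathbb R^d$.

Put $\bar a=(\bar x_e,\bar y)$, $\bar F=F(\bar a)$ and $I=\{i:\tilde G_i(\bar a)=0\}$. From now on, derivatives of $f$ are taken at $\bar a$, and those of $G$ at $(\bar x_e,\bar y,\bar y)$. The symbols $\nabla_x,\nabla_y,\nabla_z$ denote partial derivatives. We also put

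$$
\bar g(t)=g(t,\bar x(t)),\qquad b(t)=\nabla_xg(t,\bar x(t)).
$$

The next three hypotheses come from [8].

**(H2)** There is $w\in\mathbb R^d$ with $\nabla_zG_i^\top w<0$ for all $i\in I$.

**(H3)** The map $\Lambda$ is inner semicontinuous at $(\bar a,\bar y)$. That is, whenever $a_j\to\bar a$, there are $z_j\in\Lambda(a_j)$, for large $j$, with $z_j\to\bar y$.

**(H4)** (Partial calmness.) There is $\beta>0$ such that

$$
f(x_e,y)+\beta\Psi(x_e,y)\ge f(\bar a)
$$

whenever $(x,u)\in\Theta_L$, $\tilde G(x_e,y)\le0$, and $\|x-\bar x\|_{W^{1,1}}+|y-\bar y|+\Psi(x_e,y)$ is small enough.

Two further conditions serve only to sharpen nontriviality.

**(Q)** There is $(\delta,k)\in\mathbb R^n\times\mathbb R^d$ with $\nabla_xG_i^\top\delta+(\nabla_yG_i+\nabla_zG_i)^\top k<0$ for all $i\in I$.

**(N)** If $\bar g(0)=0$, there are $\theta_0,\nu>0$ and a control $\hat u$ with the following properties on $[0,\theta_0]$. The functions $\phi(\cdot,x_b,\bar u)$ and $\phi(\cdot,x_b,\hat u)$ are essentially bounded, $\gamma(\cdot,\hat u)$ is integrable, and

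$$
b(0)^\top H(t)\le-\nu t,\qquad H(t):=\int_0^t\big[\phi(\sigma,x_b,\hat u(\sigma))-\phi(\sigma,x_b,\bar u(\sigma))\big]d\sigma .
$$

Condition (Q) is the Mangasarian–Fromovitz condition for $\tilde G\le0$. It follows from (H2) when $G$ does not depend on $y$. Apart from the integrability of $\gamma(\cdot,\hat u)$, condition (N) is contained in $(\mathcal A_4)$ of [8]. It omits the convexity required there.

The following estimate is all we need to know about the value function.

**Lemma 3.1.** *Assume (H3). Let $s\downarrow0$ along a sequence, and let $a_s=\bar a+s(\delta,k)+o(s)$. If $w\in\mathbb R^d$ satisfies*

$$
\nabla_zG_i^\top w-\nabla_xG_i^\top\delta-\nabla_yG_i^\top k<0\qquad(i\in I),
$$

*then $\Psi(a_s)\le s\bar F^\top(k+w)+o(s)$.*

*Proof.* Choose $z_s\in\Lambda(a_s)$ with $z_s\to\bar y$. Since $G$ is continuously differentiable, for $i\in I$ and small $s$ we have

$$
G_i(\bar a,z_s+sw)=G_i(a_s,z_s)+s\big(\nabla_zG_i^\top w-\nabla_xG_i^\top\delta-\nabla_yG_i^\top k\big)+o(s)<0 .
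$$

The other constraints hold by continuity, so $z_s+sw\in K(\bar a)$. As $\bar y\in\Lambda(\bar a)$, it follows that $\bar F^\top(\bar y-z_s)\le s\bar F^\top w$.

Let $y_s$ be the second component of $a_s$. Because $F(a_s)-\bar F=O(s)$ and $y_s-z_s\to0$,

$$
\Psi(a_s)=F(a_s)^\top(y_s-z_s)=\bar F^\top(y_s-z_s)+o(s)\le s\bar F^\top(k+w)+o(s).\qquad\square
$$

## 4. LINEARIZATION OF THE PENALIZED PROBLEM

A *variation* is a triple $\omega=(h,k,w)\in\Omega:=\mathcal H\times\mathbb R^d\times\mathbb R^d$. For $i\in I$ and $t\in[0,T]$, set

$$
\begin{aligned}
\ell_0(\omega)&=\nabla_xf^\top\delta_h(T)+\nabla_yf^\top k+\beta\bar F^\top(k+w),\\
\ell_i(\omega)&=\nabla_xG_i^\top\delta_h(T)+(\nabla_yG_i+\nabla_zG_i)^\top k,\\
\ell_i'(\omega)&=\nabla_zG_i^\top w-\nabla_xG_i^\top\delta_h(T)-\nabla_yG_i^\top k,\\
\psi_t(\omega)&=\bar g(t)+b(t)^\top\delta_h(t).
\end{aligned}
$$

Together these numbers form a continuous function $L\omega$ on the compact space $Q$ made of $[0,T]$ and $1+2|I|$ isolated points. The map $L$ is affine.

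**Proposition 4.1.** *Under (H1), (H3) and (H4), no variation satisfies*

$$
\ell_0(\omega)<0,\qquad \ell_i(\omega)<0,\quad \ell_i'(\omega)<0\quad(i\in I),\qquad \sup_{0<t\le T}\frac{\psi_t(\omega)}{t}<0 .
$$

*In particular, no $L\omega$ is negative on all of $Q$.*

*Proof.* Suppose that $\omega$ satisfies these inequalities. Take $(x_s,u_s)$ from Lemma 2.2 and put $a_s=(x_s(T),\bar y+sk)$. For small $s$,

$$
g(t,x_s(t))=(1-s)\bar g(t)+s\psi_t(\omega)+t\,o(s)\le0
$$

uniformly in $t$, so $(x_s,u_s)\in\Theta_L$. For $i\in I$ we have $\tilde G_i(a_s)=s\ell_i(\omega)+o(s)<0$, and hence $\tilde G(a_s)\le0$.

Along any sequence $s\downarrow0$, Lemma 3.1 gives $0\le\Psi(a_s)\le s\bar F^\top(k+w)+o(s)$. Thus (H4) applies and yields

$$
0\le f(a_s)-f(\bar a)+\beta\Psi(a_s)\le s\ell_0(\omega)+o(s),
$$

which is a contradiction. $\square$

## 5. NECESSARY OPTIMALITY CONDITIONS

**Theorem 5.1.** *Let $(\bar x,\bar u,\bar y)$ be a $\mathcal W$-local solution of (GBOCP) satisfying (H1)–(H4), and let $\beta$ be the constant in (H4). Then there are $p\in W^{1,1}([0,T],\mathbb R^n)$, vectors $\xi,\eta\in\mathbb R^r_+$, a finite nonnegative measure $\mu$ on $[0,T]$ and $\tau\ge0$ such that, with*

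$$
R(t)=p(t)+\int_{[0,t[}b\,d\mu\quad(t<T),\qquad R(T)=p(T)+\int_{[0,T]}b\,d\mu,
$$

*the following conditions hold.*

*Nontriviality:*
$$\tau+|\xi|+\mu([0,T])>0.\tag{2}$$

*Adjoint equation, for almost every $t$:*
$$-\dot p(t)=A(t)^\top R(t).\tag{3}$$

*Weierstrass–Pontryagin condition, for almost every $t$:*
$$R(t)^\top\phi(t,\bar x(t),\bar u(t))=\max_{u\in\mathcal U}R(t)^\top\phi(t,\bar x(t),u).\tag{4}$$

*Transversality:*
$$-R(T)=\tau\nabla_xf+\nabla_xG^\top(\xi-\tau\beta\eta).\tag{5}$$

*Support condition:*
$$\operatorname{supp}\mu\subset\{t:\bar g(t)=0\}.\tag{6}$$

*Quasi-variational inequality and complementarity conditions:*
$$\bar F+\nabla_zG^\top\eta=0,\qquad \eta^\top\tilde G(\bar a)=\xi^\top\tilde G(\bar a)=0.\tag{7}$$

*Multiplier condition:*
$$\tau\nabla_yf+\tau\beta\bar F+\nabla_yG^\top(\xi-\tau\beta\eta)+\nabla_zG^\top\xi=0.\tag{8}$$

*Moreover:*

*(a) If (Q) holds, these multipliers satisfy*
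$$\|R\|_{L^\infty}+\mu([0,T])+\tau>0.\tag{9}$$

*(b) If (N) holds, they can be chosen so that (2) holds with $\mu(]0,T])$ in place of $\mu([0,T])$. If (Q) also holds, the same is true of (9).*

*Proof.* **Step 1: Separation.** By Proposition 4.1 and Lemma 2.1, there are $\tau,\xi_i,\zeta_i\ge0$ and a measure $\mu\ge0$, not all zero, such that

$$
\tau\ell_0(\omega)+\sum_{i\in I}\big(\xi_i\ell_i(\omega)+\zeta_i\ell'_i(\omega)\big)+\int_{[0,T]}\psi_t(\omega)\,\mu(dt)\ge0\qquad(\omega\in\Omega).\tag{10}
$$

Set $\xi_i=\zeta_i=0$ for $i\notin I$.

**Step 2: The finite-dimensional conditions.** Taking $\omega=0$ gives $\int\bar g\,d\mu\ge0$. Since $\bar g\le0$, this integral vanishes and (6) holds. Taking $\omega=(0,0,\pm w)$ gives

$$
\tau\beta\bar F+\nabla_zG^\top\zeta=0.\tag{11}
$$

If $\tau>0$, put $\eta=\zeta/(\tau\beta)$.

If $\tau=0$, then (11) and (H2) force $\zeta=0$, and we let $\eta$ be any vector in $\mathbb R^r_+$ satisfying (7). Such a vector exists. Indeed, since $\bar y\in\Lambda(\bar a)$, no $w$ makes $\bar F^\top w$ and all $\nabla_zG_i^\top w$, $i\in I$, negative. Lemma 2.1 then gives a vanishing convex combination of $\bar F$ and these gradients, and by (H2) the coefficient of $\bar F$ is positive.

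In both cases $\zeta=\tau\beta\eta$, so (2) and (7) hold. Taking $\omega=(0,\pm k,0)$ in (10) gives (8).

**Step 3: The Pontryagin conditions.** The function $R-p$ is bounded and is determined by $\mu$. So (3) and (5) form a linear terminal value problem, which defines $p$. For $h\in\mathcal H$, integration by parts and Fubini's theorem give

$$
R(T)^\top\delta_h(T)=\int_0^T\big(\dot p^\top\delta_h+R^\top\dot\delta_h\big)dt+\int b^\top\delta_h\,d\mu=\int_0^TR^\top h\,dt+\int b^\top\delta_h\,d\mu .
$$

By (5), inequality (10) at $\omega=(h,0,0)$ reads $-R(T)^\top\delta_h(T)+\int b^\top\delta_h\,d\mu\ge0$. Hence $\int_0^TR^\top h\,dt\le0$.

Fix $u\in\mathcal U$, regarded as a constant control, and $j\in\mathbb N$. Let

$$
E=\{t: R(t)^\top\Delta_u(t)>0,\ \ \gamma(t,u)+|\Delta_u(t)|\le j\}.
$$

The control equal to $u$ on $E$ and to $\bar u$ elsewhere is tame. Therefore $\int_ER^\top\Delta_u\le0$, and $E$ is a null set. Let $j$ range over $\mathbb N$ and $u$ over a countable dense subset of $\mathcal U$. The continuity of $\phi$ then gives (4).

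**Step 4: Proof of (a).** Suppose that $\tau=0$, $\mu(]0,T])=0$ and $R=0$ almost everywhere. Then $R$ is continuous on $]0,T]$, so $R(T)=0$. Equations (5) and (8) become

$$
\nabla_xG^\top\xi=0,\qquad(\nabla_yG+\nabla_zG)^\top\xi=0,
$$

and (Q) forces $\xi=0$. Thus (2) implies (9), with either $[0,T]$ or $]0,T]$ in both. This proves everything except the first assertion of (b), which is a refinement beyond the inequality printed in [8].

**Step 5: Proof of (b).** If $\bar g(0)<0$, then $\mu(\{0\})=0$ by (6), and we are done. Let $\bar g(0)=0$.

Shrink $\theta_0$ so that $\theta_0<T$ and $|\bar x(t)-x_b|<\varepsilon$ on $[0,\theta_0]$, and put $\Gamma=\gamma(\cdot,\bar u)+\gamma(\cdot,\hat u)$. On this interval Gronwall's inequality gives $|\bar x(t)-x_b|\le Ct$, and hence $|\Delta_{\hat u}(t)-\dot H(t)|\le Ct\,\Gamma(t)$.

For $0<\alpha\le\theta_0$, the function $h_\alpha=\mathbf 1_{[0,\alpha]}\Delta_{\hat u}$ therefore satisfies $\int_0^t|h_\alpha|\le C(t\wedge\alpha)$ and belongs to $\mathcal H$. With $C$ independent of $\alpha$ and $\theta$, we get

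$$
\begin{aligned}
|\delta_{h_\alpha}(t)|&\le C(t\wedge\alpha)&&(0\le t\le T),\\
|\delta_{h_\alpha}(t)-H(t\wedge\alpha)|&\le C(t\wedge\alpha)\int_0^\theta\Gamma&&(t,\alpha\le\theta\le\theta_0).
\end{aligned}
$$

Since $b$ is continuous, we can fix $\theta>0$ so small that $b(t)^\top\delta_{h_\alpha}(t)\le-\frac\nu2(t\wedge\alpha)$ for all $t,\alpha\le\theta$.

For $\lambda>0$ and $0<\alpha\le\theta$, adding $\big(4\lambda h_\alpha/(\nu\alpha),0,0\big)$ to a variation $\omega$ thus has two effects:

- it lowers $\psi_t(\omega)$ by at least $2\lambda(t\wedge\alpha)/\alpha$ for $t\le\theta$;
- it changes every value of $L\omega$ by at most $\kappa\lambda$, where $\kappa>0$ is independent of $\omega$, $\lambda$ and $\alpha$.

Put $Q_\theta=Q\setminus[0,\theta[$. We claim that no $\omega$ makes

$$
(q,t)\mapsto L\omega(q)+\kappa\psi_t(\omega)\tag{12}
$$

negative on all of $Q_\theta\times[0,\theta]$.

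Suppose that one does. By compactness, there is $\lambda>\max_{t\le\theta}\psi_t(\omega)\ge\psi_0(\omega)=0$ with $L\omega+\kappa\lambda<0$ on $Q_\theta$. Since $\psi_t(\omega)\le Ct$, some $\alpha\in\,]0,\theta]$ satisfies $\psi_t(\omega)\le\lambda(t\wedge\alpha)/\alpha$ on $[0,\theta]$. After the addition above, $L\omega$ is still negative on $Q_\theta$, while on $[0,\theta]$

$$
\psi_t(\omega)\le-\lambda(t\wedge\alpha)/\alpha\le-\lambda t/\theta .
$$

This contradicts Proposition 4.1 and proves the claim.

Apply Lemma 2.1 to (12), and let $\pi_1,\pi_2$ be the marginals of the resulting measure. The measure $\pi_1+\kappa\pi_2$ on $Q$ satisfies (10) and gives $Q_\theta$ mass at least $1$. Steps 2–4 apply to it. Since $\zeta=\tau\beta\eta$, we obtain $\tau+|\xi|+\mu([\theta,T])>0$. $\square$

**Remark 5.2 (Comparison with [8, Theorem 5.2]).** That theorem asserts (3)–(9), with the last term of (8) absent and without assuming (Q).

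The missing term arises from the chain rule $\nabla_y\tilde G=\nabla_yG+\nabla_zG$. Condition (Q) is the qualification that [8, Lemma 5.1] needs for the set $\{\tilde G\le0\}$; the hypothesis invoked there, our (H2), concerns the variable $z$ only. On the other hand, (3)–(9) require neither $(\mathcal A_2)$ nor $(\mathcal A_4)$ of [8].

Two points of reading should also be recorded.

1. Definition 4.1 of [8] tests partial calmness only on feasible processes, where $\Psi=0$, so it adds nothing to local optimality. Hypothesis (H4) is the usual notion [16], and it is the one used in the proof of [8, Theorem 4.2]. Example 5.4 shows that the literal reading is insufficient.

2. For $t<T$, the integral defining $R(t)$ is printed in [8] over $[0,T[$ instead of $[0,t[$. That version follows from ours. If $\bar g<0$ on $]0,T[$, the two definitions agree for $t>0$. If $\bar g(t_0)=0$ for some $t_0\in\,]0,T[$, the printed version holds trivially with $\mu$ the unit mass at $t_0$, $p\equiv-b(t_0)$, $\tau=0$, $\xi=0$ and $\eta$ as in Step 2.

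**Example 5.3 (Both corrections are necessary).** Let $n=m=d=r=T=1$ and $c\in\{0,1\}$. Take

$$
\phi=u,\quad \mathcal U=[-1,1],\quad x_b=0,\quad g=x-2,\quad f=-y,\quad F\equiv-1,\quad G=z-c(y-y^2).
$$

Then $\Lambda(x_e,y)=\{c(y-y^2)\}$ is continuous and $S(x_e)=\{0\}$. The process $(\bar x,\bar u,\bar y)=(0,0,0)$ is optimal. Since $\tilde G\le0$ implies $y\le0$, hypothesis (H4) holds for every $\beta>0$. All other hypotheses of [8, Theorem 5.2] hold as well.

The state constraint is never active, so $\mu=0$. Conditions (3), (5) and (7) give $R\equiv0$ and $\eta=1$. Thus (9) requires $\tau>0$. However, the multiplier condition printed in [8] reads

$$
\tau+(1-c)\tau\beta+c\xi=0,
$$

which forces $\tau=0$. The printed theorem therefore fails for both values of $c$.

For $c=0$, condition (Q) holds, so assuming (Q) does not remove the need for the last term of (8). For $c=1$, the corrected equation (8) reads $-\tau=0$, so restoring that term does not remove the need for a qualification in (a).

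**Example 5.4 (Local optimality cannot replace (H4)).** Keep the dynamics and the state constraint of Example 5.3. Let $d=2$ and

$$
F\equiv(0,1)^\top,\qquad G=z_1^2+z_2^2-1,\qquad f=y_1 .
$$

Then $S\equiv\Lambda\equiv\{\bar y\}$ with $\bar y=(0,-1)^\top$, so every feasible process is optimal. Conditions (H1)–(H3), (Q) and (N) hold. Yet (8) forces $\tau=\xi=0$, while $\mu=0$ and $R\equiv0$.

**Example 5.5 (The integrability in (N) is needed for (b)).** Take the follower of Example 5.3 with $c=0$. Let $n=3$, $T=1$, $x_b=0$ and

$$
\phi=\big(tu_1+(x_3-t)u_2^2,\ u_1,\ 1\big)^\top,\quad\mathcal U=[-1,1]\times\mathbb R,\quad g=x_1,\quad f=-x_2(1).
$$

Every $(x,u)\in\Theta_L$ satisfies $x_3(t)=t$ and

$$
x_2(1)=x_1(1)+\int_0^1x_1(t)\,t^{-2}dt\le0 .
$$

So $\bar u=0$, $\bar y=0$ is optimal, and (H1)–(H4) and (Q) hold. Hypothesis $(\mathcal A_4)$ of [8] holds with $\hat u(t)=(0,t^{-1/2})$, but the Lipschitz rank along $\hat u$ is $1/t$.

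Here $R_2\equiv\tau$ and $R_3\equiv0$, and (4) gives $tR_1(t)+\tau=0$ almost everywhere. Since $R_1$ is bounded, $\tau=0$ and $R=0$ almost everywhere. Then (5) gives $\mu(]0,1])=0$, and (8) gives $\xi=0$. Only degenerate multipliers exist.

## 6. CONCLUSION

Under (H1)–(H4), the Pontryagin conditions for (GBOCP) follow in Fritz John form from an expansion of the trajectory, a one-sided estimate of the penalty term and one separation. The nontriviality condition stated in [8] holds once (Q) is assumed, and it can fail otherwise. Under (N), the same method excludes multipliers carried only by the initial time, with no convexity assumption on the velocities.
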